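# A Short Convergence Proof for Differentially Private Robust ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—The private decentralized learning algorithm PR-ADMM of Ding et al. perturbs every broadcast with Gaussian noise of decaying variance. Its main theorem bounds the expected objective error after $K$ iterations by an explicit multiple of $1/K$, for general convex objectives. In this paper, we prove that theorem, for the same recursion and with the same constants, by expanding two squares. No bound on gradients, iterates or accumulated disagreement is needed, and the network enters the noise term only through its degrees. The argument also gives the companion theorem for the second decay scheme, after a necessary correction of one constant. The algorithm's threshold rule is absent from the recursion that Ding et al. analyze, and we show that their inequality becomes false if the rule is inserted.**

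***Index Terms*—ADMM, convergence rate, decentralized optimization, differential privacy**

## I. Introduction

In decentralized learning, agents fit a common model by exchanging local estimates over a network. The alternating direction method of multipliers (ADMM) is a standard way to do so [2]. Because the estimates can reveal training data, private versions add noise to them, and one must then determine how much accuracy is lost. In [1], Ding et al. address this question for their algorithm PR-ADMM. Their main result, Theorem 5, is an $\mathcal O(1/K)$ bound under periodically decaying variance. Their Theorem 6 is its counterpart for a second schedule.

Without noise, this rate is well understood. He and Yuan proved it for ADMM in [3], and Makhdoumi and Ozdaglar treated networks in [4], using running sums of the iterates as dual variables. In [5], Lu and Yang reduced the noiseless argument to four lines. Their inexact version, however, assumes a bounded domain and gives the rate only for summable error norms. Gaussian noise is unbounded, and its standard deviations under the second schedule are not summable. In [6], Li et al. allowed arbitrary errors, at the price of a cross term between the error and the dual variable. The proof in [1] follows that route. It starts from a perturbed one-step inequality derived in [7] and controls the cross term with a disagreement bound drawn from [6]. It also uses a deterministic bound on accumulated noise norms, which Gaussian noise violates with positive probability.

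The work closest to our method is [8], where Majzoobi et al. split the same noisy iteration into an exact step followed by a perturbation, and computed the expected effect of the perturbation [8, (18), (34)]. They used this to bound the steady-state error for smooth, strongly convex objectives. Cyffers et al. took a related view of private ADMM in [9], with utility bounds for contractive iterations.

In this paper, we combine the splitting of [8] with the noiseless inequality of [3]–[5]. Neither ingredient is new, and both are derived below. Our observation is that together they make the perturbed inequality, the disagreement bound and the pathwise noise bound unnecessary. The contributions are these.

- We give a short, self-contained proof of [1, Theorem 5] with its printed constants, by way of a stronger estimate.
- We obtain [1, Theorem 6] with $1+1/R_T$ in place of $1/R_T$, and show that the printed factor is false.
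- Like the proof in [1], ours concerns the recursion [1, (16)–(17)], which omits the threshold rule. We show that the inequality of Theorem 5 cannot be extended to that rule.

Section II fixes the setting, and Section III recalls the algorithm. Section IV contains the proof. Section V gives the two counterexamples, on which the proof does not depend, and Section VI concludes.

Notations: For a positive semidefinite matrix $G$, we write $\|x\|_G^2=\langle x,Gx\rangle$. Its largest and smallest nonzero eigenvalues are $\phi_{max}(G)$ and $\phi_{min}(G)$.

## II. Problem Setting and Preliminaries

### A. Problem Setting

Consider a connected simple graph with $N\ge2$ agents and $E$ edges. Agent $i$ has neighbor set $\mathcal V_i$ and a convex function $f_i:\mathbb R^d\to\mathbb R$, such as a regularized empirical risk. Let $x^*\in\mathbb R^{Nd}$ minimize $f(x)=\sum_i f_i(x_i)$ subject to $x_1=\dots=x_N$. Where $f$ is not differentiable, $\nabla f$ stands for a subgradient.

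### B. Preliminaries

The degree matrix $M$ and the signless and signed Laplacians $L_+$ and $L_-$ are the symmetric matrices with

$$\|x\|_M^2=\sum_i|\mathcal V_i|\,\|x_i\|_2^2,\qquad \|x\|_{L_\pm}^2=\sum_{\text{edges }\{i,j\}}\|x_i\pm x_j\|_2^2 .$$

Consequently,

$$L_\pm\succeq0,\qquad L_++L_-=2M,\qquad L_-x^*=0. \tag{1}$$

The next lemma multiplies three textbook eigenvalue estimates. It serves only to convert our constant into that of [1].

**Lemma 1.** *Every agent satisfies*

$$|\mathcal V_i|\le\Gamma:=\frac{\phi_{max}^2(L_+)}{2\phi_{min}(L_-)}.$$

*Proof.* We may take $d=1$. Put $m=|\mathcal V_i|\le N-1$. The Rayleigh quotient of the vector equal to $m$ at $i$, to $1$ on $\mathcal V_i$ and to $0$ elsewhere gives $\phi_{max}(L_+)\ge m+1\ge mN/(N-1)$. The all-ones vector gives $\phi_{max}(L_+)\ge4E/N$. The $N-1$ nonzero eigenvalues of $L_-$ sum to $2E$, so

$$\phi_{max}^2(L_+)\ge \frac{4Em}{N-1}\ge 2m\,\phi_{min}(L_-).\qquad\square$$

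## III. Differentially Private Robust ADMM

Fix $\eta>0$, $\alpha^0=0$ and $\tilde x^0=x^0$. If $x^0$ is random, we condition on it. The updates of PR-ADMM, as given in [1, (16)–(17)], are

$$\nabla f(x^{k+1})+\alpha^k+2\eta Mx^{k+1}=\eta L_+\tilde x^k, \tag{2}$$

$$\tilde x^{k+1}=x^{k+1}+\xi^{k+1},\qquad \alpha^{k+1}=\alpha^k+\eta L_-\tilde x^{k+1}, \tag{3}$$

with independent noises $\xi_i^k\sim\mathcal N(0,(\sigma^2)_i^kI_d)$. Equation (2) is a proximal step, so it has a unique solution, which is Lipschitz in $(\tilde x^k,\alpha^k)$. Thus $x^{k+1}$ is a square-integrable function of $\xi^1,\dots,\xi^k$.

Given the initial variances $(\sigma^2)_i^1$, the later ones follow one of two schedules.

**Periodic Linear Decay Scheme.** For an integer $K_p\ge1$ and $R_P\in(0,1)$,

$$(\sigma^2)_i^{k+1}=(\sigma^2)_i^1R_P^{\lfloor k/K_p\rfloor},\qquad\text{so}\qquad \sum_{k\ge1}(\sigma^2)_i^k=\frac{K_p(\sigma^2)_i^1}{1-R_P}. \tag{4}$$

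**Iteration-Based Decay Scheme.** For $R_T>0$ and $k\ge1$,

$$(\sigma^2)_i^{k+1}=\frac{(\sigma^2)_i^1}{R_Tk(k+1)},\qquad\text{so}\qquad \sum_{k\ge1}(\sigma^2)_i^k=\Big(1+\frac1{R_T}\Big)(\sigma^2)_i^1. \tag{5}$$

The bounds in [1] are expressed through $Q=\sqrt{L_-/2}$ and the constants

$$\hat U=\big(\phi_{max}(L_+)+2\phi_{max}(Q)\big)V_1^2+\frac{2V_2^2}{\eta^2\phi_{min}(L_-)}+1,$$

$$B=\|Qx^0\|_2^2+\|x^0-x^*\|_{L_-/2}^2+2\hat U^2 .$$

There $V_1$ bounds the norms of feasible points, including $x^0$ and $x^*$, and $V_2$ bounds the gradients. Of these assumptions, Theorems 1 and 2 below use only $\|x^0\|_2,\|x^*\|_2\le V_1$. Proposition 1 uses none of them.

## IV. Convergence Analysis

We record the state both before and after the noise is added. Let $u^k=x^k-x^*$ and $y^k=\sum_{s=1}^k(\tilde x^s-x^*)$, and define

$$q^{k+1}=\begin{pmatrix}y^k+u^{k+1}\\ u^{k+1}\end{pmatrix},\qquad \tilde q^k=\begin{pmatrix}y^k\\ \tilde x^k-x^*\end{pmatrix},\qquad G=\begin{pmatrix}L_-&0\\0&L_+\end{pmatrix}.$$

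The averaged iterate is $\hat x^K=\frac1K\sum_{k=1}^Kx^k$.

**Proposition 1.** *For convex $f$, any variances and every $K\ge1$, the iterates (2)–(3) satisfy*

$$\mathbb E[f(\hat x^K)-f(x^*)]\le\frac\eta K\Big(\|x^0-x^*\|_{L_+/2}^2+d\sum_{i=1}^N|\mathcal V_i|\sum_{k=1}^K(\sigma^2)_i^k\Big).$$

*Proof.* By (1) and (3), $\alpha^k=\eta L_-y^k$. Hence (2) reads

$$\tfrac1\eta\nabla f(x^{k+1})=-L_-(y^k+u^{k+1})+L_+(\tilde x^k-x^{k+1}).$$

The two blocks of $\tilde q^k-q^{k+1}$ are $-u^{k+1}$ and $\tilde x^k-x^{k+1}$. Convexity therefore gives

$$\begin{aligned}\tfrac2\eta\big(f(x^{k+1})-f(x^*)\big)&\le\tfrac2\eta\langle\nabla f(x^{k+1}),u^{k+1}\rangle\\&=2\langle q^{k+1},G(\tilde q^k-q^{k+1})\rangle\\&\le\|\tilde q^k\|_G^2-\|q^{k+1}\|_G^2,\end{aligned} \tag{6}$$

where the last step adds $\|\tilde q^k-q^{k+1}\|_G^2\ge0$.

Next, $\tilde q^{k+1}$ is obtained by adding $\xi^{k+1}$ to both blocks of $q^{k+1}$. This noise has mean zero and is independent of $q^{k+1}$. Since $L_-+L_+=2M$,

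$$\mathbb E\|\tilde q^{k+1}\|_G^2=\mathbb E\|q^{k+1}\|_G^2+2\,\mathbb E\|\xi^{k+1}\|_M^2. \tag{7}$$

Take expectations in (6), substitute (7), and sum over $k=0,\dots,K-1$. The sum telescopes, and dropping $-\mathbb E\|\tilde q^K\|_G^2$ leaves

$$\frac2\eta\sum_{k=1}^K\mathbb E[f(x^k)-f(x^*)]\le\|x^0-x^*\|_{L_+}^2+2\sum_{k=1}^K\mathbb E\|\xi^k\|_M^2 .$$

Finally, $\mathbb E\|\xi^k\|_M^2=d\sum_i|\mathcal V_i|(\sigma^2)_i^k$, and $f(\hat x^K)\le\frac1K\sum_kf(x^k)$ by convexity. □

The two convergence theorems follow by inserting the schedules.

**Theorem 1** ([1, Theorem 5]). *For convex $f$ and every $K\ge1$, the iterates (2)–(3) under the Periodic Linear Decay Scheme satisfy*

$$\mathbb E[f(\hat x^K)-f(x^*)]\le\frac{\eta B}K+\frac\eta K\cdot\frac{d\,\phi_{max}^2(L_+)K_p\sum_{i=1}^N(\sigma^2)_i^1}{2\phi_{min}(L_-)(1-R_P)}.$$

*Proof.* Apply Proposition 1. Its noise term is bounded by Lemma 1 and (4). For its first term, $\hat U\ge1$ gives

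$$\|x^0-x^*\|_{L_+/2}^2\le2\phi_{max}(L_+)V_1^2\le2\hat U\le 2\hat U^2\le B.\qquad\square$$

**Theorem 2** ([1, Theorem 6], corrected). *For convex $f$ and every $K\ge1$, the iterates (2)–(3) under the Iteration-Based Decay Scheme satisfy*

$$\mathbb E[f(\hat x^K)-f(x^*)]\le\frac{\eta B}K+\frac\eta K\Big(1+\frac1{R_T}\Big)\frac{d\,\phi_{max}^2(L_+)\sum_{i=1}^N(\sigma^2)_i^1}{2\phi_{min}(L_-)}.$$

*Proof.* Use (5) instead of (4) in the preceding proof. □

**Remark 1.** *Proposition 1 can be much stronger than these theorems. On a cycle every degree is $2$, whereas $\Gamma=2/\sin^2(\pi/N)$ grows like $N^2$. The proposition also yields the printed factor $1/R_T$ of [1, Theorem 6] whenever $(1+R_T)\max_i|\mathcal V_i|\le\Gamma$.*

**Remark 2.** *Algorithm 1 of [1] sets $\alpha^0=0$, while the calculation there corresponds to $\alpha^0=\eta L_-x^0$. To cover the latter, add $x^0$ to every $y^k$. The bracket in Proposition 1 then gains $\|Qx^0\|_2^2$, which $B$ already contains, so both theorems are unchanged.*

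## V. Two-Agent Counterexamples

This section justifies the scope of the two theorems.

**Setup.** Take two adjacent agents with $d=1$, $\eta=1/2$, $f_1=f_2=|\cdot|$ and $x^0=x^*=0$. Then $x^1=0$ and $\Gamma=1$. With $V_1=1$ and $V_2=\sqrt2$, we have $\hat U=13$ and $\eta B=169$.

**The factor $1/R_T$ is too small.** This factor omits the variance of the first round. Let both initial variances equal $R_T$, and take $K=2$. The bound printed in [1, Theorem 6] is then $85$. Adding the two components of (2) at $k=1$ shows that the entries of the second iterate sum to within $2$ of $\xi_1^1+\xi_2^1$. Hence

$$\mathbb Ef(\hat x^2)\ge\tfrac12\mathbb E|\xi_1^1+\xi_2^1|-1=\sqrt{R_T/\pi}-1,$$

which exceeds $85$ for large $R_T$.

**The threshold rule cannot be inserted.** Lines 10–15 of [1, Algorithm 1] contain a step that is missing from (2). Once $\sum_{t\le k}\|\tilde x_i^t-\tilde x_j^t\|_2>U$, agent $i$ uses $\tilde x_i^k$ instead of $\tilde x_j^k$ in its primal update. We show that, for every finite $U\ge0$, this step can violate the inequality of Theorem 1.

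Take $K_p=1$, and begin with the limiting case $R_P=(\sigma^2)_2^1=0$. The only noise is $\xi_1^1=2s$, where $s\sim\mathcal N(0,\tau^2)$. The inequality would say

$$K\,\mathbb Ef(\hat x^K)\le169+2\tau^2. \tag{8}$$

On the event $A=\{2|s|>U\}$, the rule is active from $k=1$ onward. Put $a=\alpha_1=-\alpha_2$ and $S(t)=\operatorname{sign}(t)\max(|t|-1,0)$. The state $(x_1,x_2,a)$ starts from the perturbed value $(2s,0,s)$ and evolves by

$$x_1'=S(x_1-a),\qquad x_2'=S(x_2+a),\qquad a'=a+\tfrac12(x_1'-x_2').$$

Let $s$ be large and positive. Since $S$ is odd and nondecreasing, $x_1+x_2$ stays nonnegative. Write $[c,p]$ for the state $(2c+p,-p,c-1)$, up to the symmetry $(x_1,x_2,a)\mapsto(x_2,x_1,-a)$. The first three steps give $(s-1,s-1,s)$, $(0,2s-2,1)$ and $[s-1,0]$.

From $[c,p]$ with $c\ge2$ and $0\le p\le c$, substitution gives the following states, where $h=(3c+p)/4$.

| Step | Case $p\le c-2$ | Case $p>c-2$ |
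|---|---|---|
| 1 | $(c+p,\ c-p-2,\ c+p)$ | $(c+p,\ 0,\ 2h-1)$ |
| 2 | $(0,\ 2c-3,\ p+\frac32)$ | $(0,\ 2h-2,\ h)$ |
| 3 | $[c-\frac32,\ p+\frac12]$ | $[h-1,\ h-1]$ |

Each block of three steps contributes $6c+\mathcal O(1)$ to $\sum_k(x_1^k+x_2^k)$. In the first case, $c$ falls by $3/2$ per block while $c+3p=s-1$ is preserved, so this phase ends at $c=s/4+\mathcal O(1)$. After one more block, $p=c$, and $c$ falls by $1$ per block until $c<2$. For all large $K$, therefore,

$$Kf(\hat x^K)\ge\sum_{k=1}^K(x_1^k+x_2^k)\ge4\int_{s/4}^sc\,dc+6\int_0^{s/4}c\,dc-\mathcal O(s)=\frac{33}{16}s^2-\mathcal O(s).$$

Negative $s$ is symmetric, and $f\ge0$. Fatou's lemma thus gives

$$\liminf_{K\to\infty}K\,\mathbb E[f(\hat x^K)\mathbf 1_A]\ge\frac{33}{16}\tau^2-C(1+\tau),$$

where $C$ depends only on $U$. Since $33/16>2$, we can fix $\tau$ and then $K$ so that $K\,\mathbb E[f(\hat x^K)\mathbf 1_A]$ strictly exceeds the right side of (8).

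To leave the limiting case, write each noise as its standard deviation times a fixed standard normal variable, and let $R_P,(\sigma^2)_2^1\downarrow0$. At each outcome in $A$, the rule eventually fires at $k=1$, and the first $K$ iterates converge to those above. By Fatou's lemma again, the violation persists for small positive parameters. The same limiting argument allows the smooth losses $\sqrt{t^2+\epsilon^2}-\epsilon$, with small $\epsilon>0$, in both examples.

This example refutes the stated inequality for the thresholded iteration. It does not exclude an $\mathcal O(1/K)$ bound with a larger constant, and we do not prove one.

## VI. Conclusion

We have derived the main convergence theorem of [1] from two facts about one quadratic form. An exact ADMM step lowers it by at least $2/\eta$ times the objective error, and the noise raises its expectation by exactly twice the degree-weighted variance. Any schedule with summable variances therefore gives the $\mathcal O(1/K)$ bound for the recursion (2)–(3).
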